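# A UNIFORM BOUND WITH CONSTANT ONE FOR THE MAXIMUM OF A LONG RANDOM WALK BRIDGE

Claude

*Autonomous unpublished manuscript*

Let $S_k$ be a random walk whose steps have a log-concave density. We show that once $m$ exceeds an absolute constant,

$$P\{\max_{k\le m}S_k\ge b\mid S_m=\xi\}\le Be^{-J}$$

for every endpoint $\xi$ and every attainable level $b>\max(0,\xi)$. Here $J$ is the exact large deviation exponent, and $B$ is an explicit ratio of standard deviations which is at most 1 if the steps are also infinitely divisible. For every $m$, and for log-concave lattice steps as well, the maximum obeys the Chernoff bound for a single partial sum up to an absolute factor.

*Key words and phrases.* Conditioned random walk, exponential family, boundary crossing, Dvoretzky–Kiefer–Wolfowitz inequality.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent with density $f$, and put $S_k=X_1+\cdots+X_k$. We study

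$$\alpha=P\{\max_{k\le m}S_k\ge b\mid S_m=\xi\},\qquad b>0,\quad c=b-\xi>0,$$

where $f^{*m}(\xi)>0$ and the conditional law has density $\prod f(x_i)/f^{*m}(\xi)$. For centered exponential steps, the tail of the one-sided Kolmogorov–Smirnov statistic is a probability of this kind.

Write $\psi(\theta)=\log Ee^{\theta X_1}$ and $f_\theta(x)=e^{\theta x-\psi(\theta)}f(x)$, with $\theta$ interior to the domain of $\psi$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $f_{\theta_i}$, and let $I$ be the Legendre transform of $\psi$. The cheapest way to cross is to rise with parameter $\theta_1$ for a time $t_1>0$ and then to fall with parameter $\theta_2<\theta_1$ for a time $t_2>0$, where

$$\psi(\theta_1)=\psi(\theta_2),\qquad t_1\mu_1=b,\qquad t_2\mu_2=-c,\qquad t_1+t_2=m.\tag{1}$$

These equations have at most one solution. Given a solution, define $\theta_0\in(\theta_2,\theta_1)$ by $m\mu_0=\xi$, and set

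$$J=t_1I(\mu_1)+t_2I(\mu_2)-mI(\mu_0),\qquad B=\left(\frac{m\sigma_0^2}{t_1\sigma_1^2+t_2\sigma_2^2}\right)^{1/2}.\tag{2}$$

Let $\mathcal F_A$ be the class of densities $f$ whose mean $\mu$ and standard deviation $\sigma$ satisfy $\sigma f(\mu+\sigma x)\le Ae^{-|x|/A}$ for all $x$.

**THEOREM 1.** *For each $A\ge1$ there are $m_0$ and $\varepsilon_0>0$ such that the following hold for $m\ge m_0$.*

(a) *If* (1) *has a solution and $f_\theta\in\mathcal F_A$ for $\theta_2\le\theta\le\theta_1$, then $\alpha\le Be^{-J}$.*

(b) *If $f\in\mathcal F_A$ has mean 0 and variance 1, and $b+c\le\varepsilon_0m$, then* (1) *has a solution and $\alpha\le e^{-J}$.*

**COROLLARY.** *There is an absolute constant $m_0$ such that for every log-concave density, every $m\ge m_0$ and all $b,c>0$ with $\alpha>0$, the equations* (1) *have a solution and $\alpha\le Be^{-J}$. If in addition the variance of $f_\theta$ is a convex function of its mean, in particular if $f$ is infinitely divisible, then*

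$$\alpha\le e^{-J}.$$

The last inequality covers, for example, the Laplace, logistic and log-gamma laws, and the gamma laws with shape at least 1. The next result gives up the constant 1, but it holds for every $m$ and includes lattice laws.

**THEOREM 2.** *There is an absolute constant $C$ such that, if the steps have a log-concave density or a log-concave mass function on a translate of $\mathbb Z$, then for all $m\ge2$, $b\in\mathbb R$, $\lambda>0$ and $\xi$ with $f^{*m}(\xi)>0$,*

$$P\{\max_{0\le k\le m}S_k\ge b\mid S_m=\xi\}\le Ce^{-\lambda b}\max_{0\le k\le m}E[e^{\lambda S_k}\mid S_m=\xi].$$

For the Kolmogorov–Smirnov statistic, Dvoretzky, Kiefer and Wolfowitz (1956) obtained an exponential bound with an unspecified constant. Hu (1985) treated the problem through the conditioned exponential walk and obtained $2\sqrt2$ times the exact exponential rate. The constant 1, conjectured by Birnbaum and McCarty (1958), was established by Massart (1990) at levels up to 1/2, and by Reeve (2024) at all levels and with the exact exponent. These proofs use formulas or martingales special to the empirical distribution function. Theorem 1 shows that, for long walks, the constant 1 is a general feature of the exponential families from which Hu's argument starts.

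For a fixed general law, Siegmund (1982) found the asymptotic value of $\alpha$ when $b$ and $c$ are proportional to $m$, and Siegmund (1985) gives a corrected diffusion approximation when they are of order $\sqrt m$. Related expansions go back to Borovkov (1962); see also Denisov, Tarasov and Wachtel (2026). Such results point to the direction of our inequality, each in its own range. The contribution here is a single inequality covering all levels, all endpoints and all log-concave densities at once. We have not computed $m_0$ or $C$.

## 2. Proofs of the main results.

In the proof of Theorem 1, $C$ and $\gamma$ denote large and small positive constants. They, and the constants in $O(\cdot)$, depend only on $A$ unless stated otherwise. We write $\|\cdot\|$ for the supremum norm and $\phi$ for the standard normal density.

If $p_n$ is the density of the standardized sum of $n$ steps with density in $\mathcal F_A$, then

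$$\|p_n-\phi\|\le Cn^{-1/2},\qquad |p_n(0)-\phi(0)|\le C/n,\qquad p_n(x)\le Ce^{-|x|/C}.\tag{3}$$

The first two are the usual local limit estimates (Petrov, 1975, Chapter VII). They are uniform because standardized members of $\mathcal F_A$ have bounded moments, satisfy $\int|\hat f|^2\le2\pi A$, and have $|\hat f|$ uniformly below 1 outside any neighborhood of 0. The third follows by applying the first after a tilt of $\pm\gamma/\sqrt n$.

Tilting and rescaling change none of $\alpha,J,B$. Since $\psi'$ vanishes between $\theta_2$ and $\theta_1$, we may assume in (a), as in (b), that $f\in\mathcal F_A$ has mean 0 and variance 1. Define $s>0$ by $\psi(\theta_1)=s^2/2$, and put

$$h=f_{\theta_1},\quad g=f_{\theta_2},\quad \lambda=\theta_1-\theta_2,\quad K=\theta_1b-\theta_2c-ms^2/2,\quad \Sigma^2=t_1\sigma_1^2+t_2\sigma_2^2.$$

Under $P_1$ and $P_2$ the steps have densities $h$ and $g$. Let $\tau=\inf\{k:S_k\ge b\}$ and $R=S_\tau-b$. For $1\le k\le l<m$ put

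$$Q[k,l]=e^Kf^{*m}(\xi)\,P\{\max_{k\le j\le l}S_j\ge b\mid S_m=\xi\},\qquad Q=Q[1,m-1].$$

Since $f^{*m}(\xi)=e^{J-K}f_{\theta_0}^{*m}(m\mu_0)$, (3) gives for large $m$

$$\alpha=Be^{-J}\,\sqrt{2\pi}\,\Sigma Q\,\{1+O(1/m)\}.\tag{4}$$

The change of measure of Siegmund (1982) reads

$$Q[1,k]=E_1[e^{-\lambda R}g^{*(m-\tau)}(-c-R);\tau\le k]\le\|g^{*(m-k)}\|\,E_1[e^{-\lambda R};\tau\le k].\tag{5}$$

As in Hu (1985), we also use the reversed walk $S_{m-j}-S_m$. Reversal interchanges $b$ with $c$ and the index 1 with the index 2. It preserves $\alpha,J,B,Q,\Sigma,\lambda$ and $s$.

We treat three ranges. The number $\varepsilon=\varepsilon(A)$ is chosen in the second.

### Large deviations: $s\ge\varepsilon$.

Hu uses the two directions of time on different parts of the path and adds the results. We use both on the same part. Define

$$\nu_1(x)=e^{\lambda x}P_2\{\sup_{j\ge0}S_j\ge x\},\qquad \nu_2(x)=e^{\lambda x}P_1\{\sup_{j\ge0}(-S_j)\ge x\},$$

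and let $\nu=\max_i\sup_{x>0}\nu_i(x)$. By Wald's likelihood ratio identity, $\nu_1(b)=E_1e^{-\lambda R}$ for every $b>0$. Let $u^\#$ denote the symmetric decreasing rearrangement of $u$.

**LEMMA 1.** *With $u=h^{*k}$ and $v=g^{*(m-l)}$,*

$$Q[k,l]\le\nu\int u^\#v^\#+2\lambda^{-1}\|u\|\,\|v\|.$$

PROOF. Put $n=l-k$. Integrating over $x=b-S_k$ and $y=b-S_l$ gives

$$Q[k,l]=\iint u(b-x)\,v(y-c)\,N(dx,dy),$$

where

$$N(dx,dy)=e^{\theta_1x-\theta_2y-ns^2/2}\,P\{\max_{0\le j\le n}S_j\ge x,\ x-S_n\in dy\}\,dx.$$

The first marginal of $N$ has density $e^{\lambda x}P_2\{\max_{j\le n}S_j\ge x\}\le\nu_1(x)$. Substituting $x=y+S_n$ and reversing the $n$ steps, we see that the second has density at most $\nu_2(y)$.

Each of $\{x\le0\}$ and $\{y\le0\}$ therefore has $N$-measure at most $1/\lambda$, which accounts for the last term. For $U,V\subset(0,\infty)$ we have $N(U\times V)\le\nu\min(|U|,|V|)$. Apply this to the level sets of the two factors, and use

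$$\int_0^\infty\!\!\int_0^\infty\min(|\{u>r\}|,|\{v>r'\}|)\,dr\,dr'=\int u^\#v^\#.\qquad\square$$

**LEMMA 2.** *Suppose the steps have a density $u\in\mathcal F_A$ with standard deviation $\sigma$ and mean $\mu\ge a\sigma$, where $a>0$. The density at $r$ of the overshoot over a level $x>0$ is at most*

$$\min\{C/\sigma,\ u(x+r)+C\sigma^{-1}P(X_1>r)\},\qquad C=C(A,a).$$

PROOF. By (3),

$$\sum_{n\ge1}u^{*n}(t\mu)\le C\sigma^{-1}\sum_{n\ge1}n^{-1/2}\exp\{-a|t-n|/(C\sqrt n)\}.$$

The last sum is bounded uniformly in $t$: the terms with $t/2\le n\le2t$ have a bounded sum, and the others have $|t-n|\ge n/2$. Thus the renewal density is at most $C/\sigma$. This gives the first bound. Conditioning on the position before the crossing gives the second. □

We next check that, for some $a=a(A,\varepsilon)>0$,

$$|\mu_i|\ge a\sigma_i,\qquad\lambda\sigma_i\ge a\qquad(i=1,2).\tag{6}$$

Put $z=\mu_1/\sigma_1$ and $\chi(x)=\psi(\theta_1-x/\sigma_1)-\psi(\theta_1)$. This convex function has minimum $-s^2/2$ and positive root $\lambda\sigma_1$. Since $h\in\mathcal F_A$, we have $x^2/4\le\chi(x)+zx\le x^2$ on an interval $[0,r]$ with $r=r(A)$. If $z<r/4$, the minimum is attained in $[0,r]$ and is at least $-z^2$, so $z\ge\varepsilon/\sqrt2$. Also $\chi<0$ on $(0,\min(r,z))$, so $\lambda\sigma_1\ge\min(r,z)$. Reversal gives the case $i=2$.

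Now $\nu_1(b)=E_1e^{-\lambda R}$, and $R$ has density at most $C/\sigma_1$. With (6) and reversal this yields, for some $\eta=\eta(A,\varepsilon)\in(0,1)$,

$$\nu\le1-\eta,\qquad \nu_1(b)\le\frac C{\lambda\sigma_1}\le\frac{C\sigma_2}{\sigma_1},\qquad \lambda\sigma_1\sigma_2\sqrt m\ge a\Sigma.\tag{7}$$

Consider any sequence of problems with $s\ge\varepsilon$ and $m\to\infty$, in which $f$ may vary. We claim that

$$\limsup\sqrt{2\pi}\,\Sigma Q\le\sqrt{1-\eta}.\tag{8}$$

By (4), this proves (a) in the present range. After passing to a subsequence and reversing if necessary, $t_2\to\infty$, and $t_1$ either tends to infinity or stays bounded. Put

$$k=\lfloor(1-\eta)t_1\rfloor,\qquad l=m-\lfloor(1-\eta)t_2\rfloor.$$

Suppose $t_1\to\infty$. Since $m-k\ge\eta m$, (5), (3) and (7) give

$$Q[1,k]\le\frac C{\lambda\sigma_2\sqrt m}\sum_{j\le k}\sup_{x\ge b}h^{*j}(x)\le\frac{Ct_1e^{-\gamma\sqrt{t_1}}}{\lambda\sigma_1\sigma_2\sqrt m}=o(1/\Sigma).$$

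In the same way $Q[l,m-1]=o(1/\Sigma)$ whenever $t_2\to\infty$. The last term in Lemma 1 is at most $C/(\lambda\sigma_1\sigma_2\sqrt{t_1t_2})=o(1/\Sigma)$.

Rearrangement is a contraction in $L^1$ and in $L^\infty$. Replacing $u$ by the normal density $\tilde u$ with the same mean and variance therefore changes $\int u^\#v^\#$ by at most

$$\min(\|u-\tilde u\|,\ \|u-\tilde u\|_1\|v\|)=o(1/\Sigma),$$

by (3). The same applies to $v$. For the two normal densities the integral is $\{2\pi(k\sigma_1^2+(m-l)\sigma_2^2)\}^{-1/2}$. Since $\nu\le1-\eta$, (8) follows.

Suppose instead that $t_1$ is bounded. Then (5) gives

$$Q[1,l]\le\{1+o(1)\}\,\nu_1(b)\{2\pi(1-\eta)t_2\sigma_2^2\}^{-1/2},$$

while (7) gives $\nu_1(b)^2\Sigma^2/(t_2\sigma_2^2)\le(1-\eta)^2+Ct_1/t_2$. Again (8) follows.

### Moderate deviations: $s\le\varepsilon$ and $\max(b,c)\ge\log^3m$.

From here on we use only that $f\in\mathcal F_A$ has mean 0 and variance 1. Its small tilts then lie in a common class $\mathcal F_{A'}$. In this range and the next we prove

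$$\alpha\le\min(1,B)\,e^{-J}.\tag{9}$$

The margin is now only of order $s$. We compare the crossing density with an image solution (see Lerche, 1986, for the Brownian method of images), and obtain the margin from the overshoot.

**LEMMA 3.** *There is $\kappa_0(A)>0$ with the following property. If $0<\kappa\le\kappa_0$ and the numbers $a_k\ge0$ satisfy $a_k\le Me^{\kappa j}a_{k+j}$ for all $k\ge1$ and $j\ge0$, then for every $b>0$*

$$E[a_\tau e^{\kappa R}]\le CM\,E[a_\tau R].$$

PROOF. Put $Y_k=b-S_k$ and let $\mathcal G_k$ be generated by $X_1,\dots,X_k$. If $\kappa\le1/(2A)$, then on $\{\tau>k\}$

$$E[e^{\kappa R};\tau=k+1\mid\mathcal G_k]\le Ce^{-Y_k/A}.\tag{10}$$

Fix a small $\beta=\beta(A)\le1/(2A)$. By Lemma 2, the overshoot of the walk with step density $f_\beta$ has density at most $Ce^{-r/C}$, whatever the level. Hence, on $\{\tau>k\}$, a change of measure gives

$$E[Re^{-\psi(\beta)(\tau-k)}\mid\mathcal G_k]=e^{-\beta Y_k}E_{f_\beta}[Re^{-\beta R}\mid\mathcal G_k]\ge\gamma e^{-Y_k/A}.$$

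Comparing this with (10) and summing,

$$E[a_\tau e^{\kappa R}]\le CE\Big[R\sum_{k<\tau}a_{k+1}e^{-\psi(\beta)(\tau-k)}\Big]\le CM\,E[a_\tau R]\sum_{j\ge1}e^{(\kappa-\psi(\beta))j}.$$

Take $\kappa_0=\min\{1/(2A),\psi(\beta)/2\}$. □

On a disc of radius depending only on $A$ there is an analytic function $\omega(z)=z+O(z^2)$, real on the real axis, with $\psi(\omega(z))=z^2/2$. Thus

$$\theta_1=\omega(s),\quad\theta_2=\omega(-s),\quad\omega'(s)=s/\mu_1,\quad\omega'(-s)=s/|\mu_2|.$$

In particular $\mu_1$ and $|\mu_2|$ equal $s+O(s^2)$. Both $J/m$ and $\Sigma^2/m-\sigma_0^2$ are Jensen differences of smooth functions of the mean, taken at $\mu_1,\mu_2$ with weights $t_1/m,t_2/m$. Since $t_1t_2(\mu_1-\mu_2)^2=4bc\{1+O(s)\}$, Taylor's formula gives

$$b+c=ms\{1+O(s)\},\qquad J=\frac{2bc}m\{1+O(s)\},\qquad B=1+O(bc/m^2).\tag{11}$$

Fix a small $\delta=\delta(A)$ such that $\kappa=4\delta\le\kappa_0$ and $|\omega'-1|\le1/100$ on $|z|\le3\delta$. The number $\varepsilon$ will be much smaller than $\delta$. Let $\Gamma$ be the segment from $\delta(1-2i)$ to $\delta(1+2i)$.

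**LEMMA 4.** *Let $u,v\ge0$, $u+v\le\delta/2$ and $\Phi(z)=z^2/2-u\omega(z)+v\omega(-z)$. Then $\Phi'$ has a unique zero $z_0$ in $[0,\delta]$. It satisfies $|z_0-u-v|\le(u+v)/100$ and $\Phi(z_0)\ge-\delta^2/7$. If $G$ is analytic and bounded by $M$ on $|z|\le3\delta$, then*

$$\frac1{2\pi i}\int_\Gamma e^{n\Phi(z)}G(z)\,dz=\frac{e^{n\Phi(z_0)}}{\sqrt{2\pi n\Phi''(z_0)}}\{G(z_0)+O(M/n)\}.$$

PROOF. The first assertions follow from the bound on $\omega'$ and from $\Phi''=1+O(\delta)$. Deform $\Gamma$ into the vertical segment through $z_0$ and two horizontal segments at heights $\pm2\delta$. On the horizontal ones $\operatorname{Re}\Phi\le-\delta^2$, so they are negligible. On the vertical one $\operatorname{Re}\Phi(z_0+iy)\le\Phi(z_0)-y^2/4$. Laplace's method applies uniformly, and the terms of relative order $n^{-1/2}$ cancel because they are odd in $y$. □

For $(u,v)=(b/m,c/m)$, the equation $\Phi'(s)=0$ is equivalent to (1). So (1) has a solution with $s\le\varepsilon$ whenever $b+c\le\varepsilon m/2$, and we take $\varepsilon_0=\varepsilon/2$.

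Define the real functions

$$H_l(x)=\frac1{2\pi i}\int_\Gamma\exp\{lz^2/2+c\,\omega(-z)+x\,\omega(z)\}\,\omega'(-z)\,dz.$$

Since $EH_{l-1}(x+X_1)=H_l(x)$, optional stopping gives

$$H_m(-b)=E[H_{m-\tau}(R);\tau\le m]+E[H_0(S_m-b);\tau>m].\tag{12}$$

We compare this with

$$e^{-K}Q=E[f^{*(m-\tau)}(-c-R);\tau<m].\tag{13}$$

Assume for now that $c\ge\log^2m$ and that $m$ is large. Put $L=2c/\delta$, which is less than $m/2$.

*Early crossings.* Let $l>L$ and $x\ge0$. Invert the Laplace transform of $f^{*l}$ along the vertical line through the two points $\omega(-\delta(1\pm2i))$. The substitution $\theta=\omega(-z)$ between these points gives

$$f^{*l}(-c-x)=\frac1{2\pi i}\int_\Gamma\exp\{lz^2/2+(c+x)\omega(-z)\}\,\omega'(-z)\,dz+O(e^{-l\delta^2}).$$

To justify the remainder, note that on the rest of the line $\operatorname{Re}\theta<0$ and $|Ee^{\theta X_1}|\le e^{-\delta^2}$. The latter follows from Taylor's formula while $|\operatorname{Im}\theta|$ is below a small constant $r(A)$. Beyond that it follows from the bound on $|\hat f|$, if $\delta$ is small enough. Two of the $l$ factors are integrated by Plancherel's theorem.

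Apply Lemma 4 with $(u,v)=(0,c/l)$. Call the saddle point $z_l$, and put $w_l=e^{l\Phi(z_l)}\omega'(-z_l)/\sqrt{2\pi l\Phi''(z_l)}$. We obtain

$$H_l(x)=w_l\{e^{x\omega(z_l)}+O(e^{\kappa x}/l)\},\qquad f^{*l}(-c-x)=w_l\{e^{x\omega(-z_l)}+O(e^{\kappa x}/l)\}.$$

Since $\omega(z_l)\ge c/(2l)$ and $\omega(-z_l)<0$,

$$H_l(x)-f^{*l}(-c-x)\ge\frac{w_l}l\Big(\frac{cx}2-Ce^{\kappa x}\Big),\qquad f^{*l}(-c-x)\le Cw_le^{\kappa x}.\tag{14}$$

Let $k_0$ be the largest $k$ with $m-k>L$. Put $a_k=w_{m-k}/(m-k)$ for $k\le k_0$, and $a_k=a_{k_0}e^{-\kappa(k-k_0)}$ for $k>k_0$. Up to constant factors,

$$w_l\asymp l^{-1/2}\exp\min_{0\le z\le\delta}\{lz^2/2+c\,\omega(-z)\}.$$

Decreasing $l$ by $j$ lowers this minimum by at most $j\delta^2/2$. Hence Lemma 3 applies to $(a_k)$ with $M=C$. The choice $z=\delta/2$ shows also that $a_{k_0}\le Ce^{-c\delta/5}$.

*Late crossings.* For $0\le l\le L$, deform $\Gamma$ into the two segments joining its ends to $\delta/2$. On them

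$$\operatorname{Re}z^2/2\le2\delta^2/15,\qquad \operatorname{Re}\omega(-z)\le-0.47\delta,\qquad \delta/4\le\operatorname{Re}\omega(z)\le\kappa.$$

Thus $|H_l(x)|$ is at most $Ce^{-c\delta/5+\kappa x}$ for $x\ge0$, and at most $Ce^{-c\delta/5+\theta_1x}$ for $x<0$. Tilting by $\omega(-\delta/2)$ gives also $f^{*l}(-c-x)\le Ce^{-c\delta/5}$ for $1\le l\le L$ and $x\ge0$.

By (10) and $\theta_1\le1/A$,

$$E[e^{\kappa R};\tau=k]\le CEe^{\theta_1(S_{k-1}-b)}\le Ce^{ks^2/2-\theta_1b}.$$

Consequently the contributions of $\{\tau>k_0\}$ to (12), to (13) and to $cE[a_\tau R]$ are all bounded in absolute value by

$$Cm\,e^{-c\delta/5}e^{ms^2/2-\theta_1b}=Cm\,e^{-K}e^{-c(\delta/5-|\theta_2|)}\le e^{-K}m^{-2}.$$

*Comparison.* Subtract (13) from (12). By (14), Lemma 3 and the fact that $c$ is large,

$$\begin{aligned}H_m(-b)-e^{-K}Q&\ge\tfrac12c\,E[a_\tau R]-CE[a_\tau e^{\kappa R}]-Ce^{-K}m^{-2}\\&\ge\gamma c\,E[a_\tau e^{\kappa R}]-Ce^{-K}m^{-2}\\&\ge\gamma(c/m)\,e^{-K}Q-Ce^{-K}m^{-2}.\end{aligned}$$

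To evaluate $H_m(-b)$, use Lemma 4 with $(u,v)=(b/m,c/m)$. Here $z_0=s$ and $m\Phi(s)=-K$. Differentiating $\psi(\omega(z))=z^2/2$ twice shows that

$$m\Phi''(s)=s^2(t_1\sigma_1^2/\mu_1^2+t_2\sigma_2^2/\mu_2^2).$$

With $\rho=|\mu_2|/\mu_1$, we arrive at

$$(1+\gamma c/m)\,Q\le\frac{1+C/m}{\sqrt{2\pi(\rho^2t_1\sigma_1^2+t_2\sigma_2^2)}}.$$

Now $\rho=1+O(s)$, $st_1\le2b$ and $\Sigma^2\ge m/2$. Hence, for constants $\gamma_1<1<C_1$,

$$\sqrt{2\pi}\,\Sigma Q\le1-\gamma_1\frac cm+C_1\frac bm\,1\{\rho<1\}\qquad(c\ge\log^2m).\tag{15}$$

By reversal, the same holds with $b$ and $c$ interchanged and $\rho$ replaced by $1/\rho$.

It remains to choose the direction. Put $r=\gamma_1/(2C_1)$. If $b\le rc$, use (15). If $c\le rb$, use its reversal. Otherwise $b$ and $c$ are comparable and both exceed $\log^2m$, and we use the direction in which the indicator vanishes. In every case

$$\sqrt{2\pi}\,\Sigma Q\le1-\gamma s.$$

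Since $ms\ge\frac12\log^3m$ and $B=1+O(s^2)$, (4) gives (9) when $\varepsilon$ is small and $m$ is large.

### Near the boundary: $\max(b,c)<\log^3m$.

Here we let the walk move away from the boundary and then apply the preceding case. Put $n=\lfloor m^{1/4}\rfloor$ and $Y=b-S_n$. By optional stopping,

$$E[Y;\tau>n]=b+E[R;\tau\le n].$$

For large $m$, (3) gives $P\{\tau\le\sqrt n\}\ge1/3$. Lemma 3 with $a_k=e^{-k/\sqrt n}$ then gives $E[a_\tau R]\ge\gamma$. The event $\{\tau>n\}$ contributes at most $\sum_{k>n}a_kE|X_1|=o(1)$ to this expectation. Hence $E[R;\tau\le n]\ge\gamma$.

By (3), the events $\{0<Y<\log^3m\}$ and $\{Y>n\}$ contribute $o(1)$ to $E[Y;\tau>n]$. Therefore

$$E[Y;D]\ge b+\gamma,\qquad D=\{\tau>n,\ \log^3m\le Y\le n\}.$$

On $D$, the likelihood ratio of the conditioned walk to the free walk up to time $n$ is

$$f^{*(m-n)}(Y-c)/f^{*m}(\xi)=1+O(m^{-1/2}).$$

The rest of the path is a bridge with parameters $(m-n,Y,c)$, to which the preceding case applies. By (9) and (11), it avoids the boundary with probability at least $(2Yc/m)(1-Cm^{-1/2})$. Thus

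$$1-\alpha\ge\frac{2(b+\gamma)c}m\,(1-Cm^{-1/2}).$$

On the other hand, (11) gives

$$1-\min(1,B)e^{-J}\le J+|1-B|\le\frac{2bc}m\,(1+Cm^{-1/2}).$$

Since $b<\log^3m$, (9) follows for large $m$. This completes the proof of Theorem 1. □

### Proof of the Corollary.

Tilts of a log-concave density are log-concave, and all log-concave densities belong to one class $\mathcal F_A$ (see Kim and Samworth, 2016).

If $\alpha>0$, the support of $f$ has endpoints $-x_-<0<x_+$, possibly infinite, with $b/x_++c/x_-<m$. For log-concave $f$ the domain of $\psi$ is open. Hence $\psi\to\infty$ at both of its ends, where $\psi'$ tends to $-x_-$ and $x_+$. As the common value $\psi(\theta_1)=\psi(\theta_2)$ rises from $\min\psi$, the quantity $b/\mu_1+c/|\mu_2|$ falls continuously from $\infty$ to $b/x_++c/x_-$. So (1) has a solution, and Theorem 1(a) applies.

If the variance $V$ is a convex function of the mean, Jensen's inequality gives $B\le1$. If $f$ is infinitely divisible, the Lévy–Khintchine formula exhibits $\psi''$ as the Laplace transform of a positive measure. Then $\psi''$ is log-convex, so $dV/d\mu=(\log\psi'')'$ is nondecreasing. □

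### Proof of Theorem 2.

All constants are now absolute. Put $\iota=0$ for densities and $\iota=1$ for lattice laws. If $q$ is log-concave with mean $\mu$ and variance $v$, and $d=\sqrt{\iota+v}$, then

$$q(x)\le\frac Cd\,e^{-|x-\mu|/(Cd)},\qquad q(\mu)\ge\frac\gamma d,\qquad E|X-\mu|^3\le Cvd.\tag{16}$$

In the lattice case the second inequality requires $\mu$ to be a lattice point.

These facts are standard, and we recall why they hold. The first follows from log-concavity and $\|q\|\asymp1/d$; for the lattice case see Bobkov, Marsiglietti and Melbourne (2022). The second follows from $\log q(\mu)\ge E\log q(X)$ and the maximum entropy bound. The third follows from the first, unless $\iota=1$ and $v<1$. In that case, if $x_0$ is a mode, log-concavity gives $q(x_0\pm j)\le Cq(x_0\pm1)e^{-j/C}$, whence $E|X-x_0|^3\le CP(X\ne x_0)\le Cv$.

By truncation and monotone convergence we may assume that $f$ has compact support. We may also assume that $\xi$ is interior to the convex hull of the range of $S_m$, since otherwise the path is deterministic. Write $Z_k=E[e^{\lambda S_k}\mid S_m=\xi]$ and $Z=\max_kZ_k$.

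*The sequence $Z_k$ is log-concave.* Let $E'$ denote expectation under the conditional law reweighted by $e^{\lambda S_k}/Z_k$. Given $S_k$, the steps $X_k$ and $X_{k+1}$ are independent. A log-concave step is stochastically increasing in a sum that contains it (Efron, 1965). Hence $E'[e^{-\lambda X_k}\mid S_k]$ and $E'[e^{\lambda X_{k+1}}\mid S_k]$ both decrease in $S_k$, and so are positively correlated. This gives

$$Z_{k-1}Z_{k+1}/Z_k^2\le E'e^{\lambda(X_{k+1}-X_k)}=1,$$

where the equality is due to exchangeability. In particular,

$$\sum_k|Z_{k+1}-Z_k|\le2Z.\tag{17}$$

*A bound for one block.* For an integer $1\le t<m$ choose $\theta$ so that $t\psi'(\theta+\lambda)+(m-t)\psi'(\theta)=\xi$. Now let $h=f_{\theta+\lambda}$ and $g=f_\theta$, with means $\mu_1,\mu_2$ and variances $v_1,v_2$. Put

$$\varrho=E_ge^{\lambda X_1},\qquad q_k=h^{*k}*g^{*(m-k)},\qquad d^2=\iota+tv_1+(m-t)v_2.$$

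Then $Z_k=\varrho^kq_k(\xi)/g^{*m}(\xi)$ for every $k$, and $q_t(\xi)\ge\gamma/d$ by (16).

Both $\theta$ and $\varrho$ decrease with $t$. Let $t^*$ be the last $t$ for which $\varrho\ge1$, or 0 if there is none. Reversal replaces $t$ by $m-t$ and $\varrho$ by $1/\varrho$, and Markov's inequality handles the times 0 and $m$. It is therefore enough to treat the times $1,\dots,t^*$.

For $1\le r\le t\le t^*$ we claim that

$$e^{\lambda b}P\{\max_{r\le k\le t}S_k\ge b\mid S_m=\xi\}\le Z_t\frac{\min(\|g^{*(m-t)}\|,\|h^{*r}\|)}{q_t(\xi)}\le\frac{CZ_t\,d}{\sqrt{\iota+\max\{(m-t)v_2,\,rv_1\}}}.\tag{18}$$

The bound with $\|g^{*(m-t)}\|$ follows from Doob's inequality $P_g\{\max_{k\le t}S_k\ge b\}\le e^{-\lambda b}\varrho^t$.

For the other bound, fix the last $m-t$ steps, which determine $S_t=y$. Since $g^{*r}(x)\le\varrho^re^{-\lambda x}\|h^{*r}\|$, the $P_g$-density of $S_t$ at $y$ on the crossing event, multiplied by $e^{\lambda b}$, is at most

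$$\varrho^t\|h^{*r}\|\,e^{\lambda(b-y)}P_h\{\max_{0\le j\le t-r}(-S_j)\ge b-y\}.$$

This is at most $\varrho^t\|h^{*r}\|$, because $E_he^{-\lambda X_1}=1/\varrho\le1$. Integrating over the last $m-t$ steps proves (18).

*Summing the blocks.* Fix a large constant $N$. Put $n_0=t^*$ and $n_{j+1}=\lfloor n_j/2\rfloor$. By (18), the block $(n_{j+1},n_j]$ contributes at most $CZ_{n_j}$. Stop at the first $j\ge1$ for which $t=n_j$ satisfies

$$t\le N\qquad\text{or}\qquad tv_1\le N\{\iota+(m-t)v_2\}.$$

The remaining times $1,\dots,t$ contribute at most $CNZ$. In the first case this follows from Markov's inequality, and in the second from (18).

Let $t=n_j$, with $j\ge1$, be an index at which we have not stopped. Then

$$N<t\le m/2,\qquad tv_1>N\iota,\qquad v_1>Nv_2,\qquad d^2\le2tv_1.$$

By the last inequality in (16), the variance function satisfies $|dV/d\mu|\le C\sqrt{\iota+V}$. Since $V$ falls from $v_1$ to below $v_1/2$, we get $\mu_1-\mu_2\ge\gamma v_1/\sqrt{\iota+v_1}$. Hence $t(\mu_1-\mu_2)\ge\gamma\sqrt N\,d$.

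Put $i=\lfloor t/3\rfloor$. The laws $q_{t\pm i}$ have means $\xi\pm i(\mu_1-\mu_2)$ and variances comparable to that of $q_t$. By (16), if $N$ is large enough,

$$\frac{Z_{t-i}Z_{t+i}}{Z_t^2}=\frac{q_{t-i}(\xi)\,q_{t+i}(\xi)}{q_t(\xi)^2}\le Ce^{-\gamma\sqrt N}\le\frac14.$$

Thus $Z_t$ is at most twice the variation of $(Z_k)$ on $[t-i,t+i]$. For different $j$ these intervals do not overlap. By (17), the sum of these $Z_{n_j}$ is at most $4Z$. Adding the block $j=0$ proves Theorem 2. □

## 3. Concluding remarks.

(i) The constant 1 in Theorem 1 cannot be lowered for any law. Take $f\in\mathcal F_A$ with mean 0 and variance 1, and $b=c=x\sqrt m$. By (11), $B\to1$ and $J\to2x^2$. By the conditional invariance principle of Liggett (1968), $\alpha\to e^{-2x^2}$.

(ii) The factor $B$ in the Corollary cannot be replaced by a constant. Let $f$ be uniform on $[-1,1]$, and take $m=2k$, $\xi=0$ and $b=k(1-\eta)$. As $\eta\downarrow0$ with $m$ fixed, $e^{-J}\asymp\eta^m$ and $B\asymp1/\eta$, whereas

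$$\alpha\ge\int_b^kf^{*k}(x)^2\,dx\big/f^{*m}(0)\asymp\eta^{m-1}.$$

So a bound of Hu's form $Ce^{-J}$ fails for some log-concave families, and in this example $B$ has the right order.

(iii) Theorem 2 fails without log-concavity. Let the steps take the values $0$, $N+1$ and $-N$, where $N>m\ge2n$. The condition $S_m=n$ forces exactly $n$ steps of each nonzero kind. The level $b=n(N+1)$ is reached with probability $\binom{2n}n^{-1}\sim\sqrt{\pi n}\,4^{-n}$. As $\lambda\to\infty$ and then $m\to\infty$, the right side in Theorem 2 tends to $C4^{-n}$.

(iv) Sloping boundaries are covered by subtracting a constant from the steps. In particular, the Corollary bounds the conditional tail of the cusum statistic $\max_k(S_k-kS_m/m)$. For $m\ge m_0$ it gives a conservative significance level for this test of a change-point in any natural exponential family with log-concave densities, whatever the unknown parameter.

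(v) For Poisson steps conditioned to have sum $n$, the partial sums are binomial. After centering, Theorem 2 and the limit $m\to\infty$ recover the Dvoretzky–Kiefer–Wolfowitz inequality with its exact exponent and an unspecified constant. For Bernoulli steps, Theorem 2 bounds the tail of the one-sided two-sample Smirnov statistic by a constant times the hypergeometric Chernoff bound, for all sample sizes.

(vi) For the one-sample statistic itself our results do not improve those of Massart and Reeve, which hold for every sample size. Numerical use of the Corollary would require an explicit $m_0$, and tracing the constants above would give a very large one. We do not know whether the Corollary holds for all $m\ge2$.
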